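# Exact Integrality Ratios of the Semidefinite Programming Relaxation for Highly Unbalanced Graph Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximization graph partition (MAX-GP) problem asks for a set of $k$ nodes, in a weighted graph on $n$ nodes, that maximizes an objective function $w(S)$. Han, Ye and Zhang derived performance guarantees for four such problems from one semidefinite programming (SDP) relaxation. We determine the integrality ratio of that relaxation, as $n\to\infty$, whenever $\sigma=k/n$ is fixed and below a small absolute constant. The ratio is $2\sigma$ for Dense-$k$-Subgraph, $1/(2-2\sigma)$ for Max-Cut, $1-2\sigma+4\sigma^2$ for Max-Not-Cut, and $2/(3-2\sigma)$ for Max-Vertex-Cover. Two disjoint cliques and a complete bipartite graph show that these values are upper bounds for every $\sigma\le 1/2$. New polynomial time rounding methods attain them for small $\sigma$.

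**Key words.** Dense-$k$-Subgraph, Max-Cut, Max-Not-Cut, Max-Vertex-Cover, integrality ratio, randomized rounding, semidefinite programming.

# 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and edge weights $w_{ij}\ge0$, and let $k=\sigma n$ be an integer. In a MAX-GP problem we look for a set $S$ of exactly $k$ nodes with the largest value $w(S)$. This value is the weight of the edges inside $S$ for *Dense-$k$-Subgraph (DSP)*, of the edges leaving $S$ for *Max-Cut (MC)*, of the edges not cut by $S$ for *Max-Not-Cut (MNC)*, and of the edges meeting $S$ for *Max-Vertex-Cover (MVC)*.

Han, Ye and Zhang [10], building on Goemans and Williamson [7] and Frieze and Jerrum [5], treated all four problems with one relaxation, (SDP-GP). Their analysis compares the rounded solution with the relaxed optimum $w^{SDP}$. No such analysis, whatever the rounding, can give a guarantee above the *integrality ratio*. This is the worst-case value of $w^*/w^{SDP}$, where $w^*$ is the true optimum. We are interested in its exact value.

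For DSP, the guarantee in [10] is $0.2008$ at $\sigma=0.2$, and the ratio $\sigma$ was already available for all $k$, see Feige and Langberg [4]. For MC and MNC, the guarantees tabulated in [10] fall to $0.035$ and $0.0191$ at $\sigma=0.02$. Linear programming gives $1/2$ for MC and $3/4$ for MVC, see Ageev and Sviridenko [1]. Halperin and Zwick [9] and Jäger and Srivastav [11] improved many of the bounds in [10] by using triangle inequalities and more rounding parameters.

Better approximation ratios come from the Lasserre hierarchy. Raghavendra and Tan [15] obtained about $0.858$ for MC and $0.929$ for MVC. Austrin and Stanković [3] proved numerically matching Unique Games hardness for the worst $\sigma$. For DSP, Ghoshal and Lee [6] obtained the order $\sigma\log(1/\sigma)$, which is optimal under the Small-Set Expansion Hypothesis. On the negative side, Guruswami et al. [8] showed that the natural relaxation of Max-Bisection has a gap even when its value equals the total edge weight. We know of no earlier determination of the integrality ratio of (SDP-GP) at a fixed $\sigma$, for any of the four problems.

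The main contribution of this paper is to determine all four ratios for $\sigma\le\sigma_0$, where $\sigma_0>0$ is an absolute constant. As $n\to\infty$ they are:

| Problem | $R(\sigma)$ | A worst graph |
|---|---|---|
| DSP | $2\sigma$ | two disjoint cliques |
| MC | $1/(2-2\sigma)$ | $K_{n/2,n/2}$ |
| MNC | $1-2\sigma+4\sigma^2$ | two disjoint cliques |
| MVC | $2/(3-2\sigma)$ | $K_{n/2,n/2}$ |

Our constant $\sigma_0$ is small, and we have not estimated it. The results concern this relaxation, and do not improve the approximation ratios obtained from hierarchies.

The examples are simple. The work lies in proving that nothing is worse, with no error term in $\sigma$. The usual rounding loses in two places. First, the size of the rounded set fluctuates and must be repaired. Second, a random hyperplane loses an amount linear in the angle by which an edge departs from its extreme position, while the SDP value loses only a quadratic amount. Our methods fix the size of a fractional solution for every random outcome, and arrange for the remaining losses to be quadratic.

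As a consequence, we also find the exact effect of the quadratic size constraint in (SDP-GP) for $\sigma\le\sigma_0$. It doubles the integrality ratio for DSP, adds $2\sigma^2$ for MNC, and has no effect for MC and MVC.

The paper is organized as follows. Section 2 gives the relaxation and the examples. Section 3 states the main theorem and treats the steps common to all problems. Sections 4, 5, 6 and 7 prove the theorem for DSP, MC, MNC and MVC, respectively.

# 2 SDP Relaxation and Worst-Case Examples for MAX-GP

The feasible solutions of (SDP-GP) are the matrices $X\succeq0$, indexed by $0,1,\dots,n$, with

$$X_{ii}=1,\qquad \sum_{i=1}^n X_{0i}=2k-n,\qquad \sum_{1\le i,j\le n}X_{ij}=(2k-n)^2. \tag{1}$$

We call the last equation the *quadratic size constraint*.

Write $X_{ij}=v_i\cdot v_j$ with unit vectors $v_i$, and put

$$y_i=\frac{v_0+v_i}{2}=p_iv_0+u_i,\qquad u_i\perp v_0,\qquad s_i=|u_i|,\qquad q_{ij}=y_i\cdot y_j .$$

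Then $|y_i|^2=p_i\in[0,1]$ and $s_i^2=p_i(1-p_i)$. Let $\langle\cdot\rangle$ denote the average over the $n$ nodes. The linear size constraint says that $\langle p\rangle=\sigma$. Given this, the quadratic one says that $\langle u\rangle=0$.

The relaxation maximizes the weighted sum of the following edge values:

| DSP | MC | MNC | MVC |
|---|---|---|---|
| $q_{ij}$ | $p_i+p_j-2q_{ij}$ | $1-p_i-p_j+2q_{ij}$ | $p_i+p_j-q_{ij}$ |

For MVC, [10] adds the inequalities $p_i+p_j-q_{ij}\le1$. All our statements hold with or without them.

For rational $\sigma$, the *integrality ratio at $\sigma$* is the lower limit of $\inf w^*/w^{SDP}$ as $n\to\infty$ with $k=\sigma n$ an integer. The infimum is over weighted graphs on $n$ nodes whose total weight $w^{tot}$ is positive.

**Proposition 1** *Let $n$ be even and $2\le k\le n/2$. For each of the four problems there is an unweighted graph with $w^*\le R(\sigma)\,w^{SDP}$.*

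**Proof.** Split $V$ into two halves of size $m=n/2$, and fix a unit vector $e\perp v_0$. Take $p_i=\sigma$ for all $i$, and $u_i=\pm\sqrt{\sigma(1-\sigma)}\,e$ according to the half containing $i$. This solution is feasible. It has $q_{ij}=\sigma$ within a half and $q_{ij}=2\sigma^2-\sigma$ across. The extra inequalities for MVC hold because $3\sigma-2\sigma^2\le1$.

Place a clique on each half, so that $w^{tot}=m(m-1)$. For DSP, $w^{SDP}\ge\sigma w^{tot}$ and $w^*=k(k-1)/2$. The ratio is therefore at most $(k-1)/(m-1)\le2\sigma$.

For MNC on the same graph, $w^{SDP}=w^{tot}$. A set with $a$ and $k-a$ nodes in the two halves cuts $km-a^2-(k-a)^2\ge k(m-k)$ edges. The ratio is at most $1-2\sigma(1-2\sigma)$.

In $K_{m,m}$, any $k$ nodes meet at most $2\sigma w^{tot}$ edges. Each edge has relaxed value $4\sigma(1-\sigma)$ for MC and $3\sigma-2\sigma^2$ for MVC. This gives the other two bounds. ■

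Table 1 compares these limits with the guarantees in [10].

| $\sigma$ | DSP | MC | MNC | MVC |
|---|---|---|---|---|
| 0.1 | – / 0.2 | 0.175 / 0.556 | 0.1235 / 0.84 | – / 0.715 |
| 0.2 | 0.2008 / 0.4 | 0.351 / 0.625 | 0.2547 / 0.76 | – / 0.770 |
| 0.3 | 0.3541 / 0.6 | 0.527 / 0.715 | 0.4030 / 0.76 | – / 0.834 |
| 0.4 | 0.4867 / 0.8 | 0.671 / 0.834 | 0.5258 / 0.84 | 0.7338 / 0.910 |

Table 1: Guarantee in [10] / upper bound $R(\sigma)$, rounded up. We do not claim that the upper bounds are attained at these values of $\sigma$.

# 3 Analysis of the Rounding Method

For $f\in[0,1]^n$, let $w(f)$ be the expected objective value when each node $i$ is selected independently with probability $f_i$. Thus $w(f)$ is obtained from the relaxed objective by substituting $f_i$ for $p_i$ and $f_if_j$ for $q_{ij}$.

Our method has three steps.

**1. SDP Solving** Compute an optimal solution of (SDP-GP).

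**2. Fractional Rounding** Construct a random $f\in[0,1]^n$ such that

$$\mathrm E[w(f)]\ge R(\sigma)\,w^{SDP}. \tag{2}$$

Every outcome must satisfy $\langle f\rangle=\sigma$. For DSP, $\langle f\rangle\le\sigma$ is enough.

**3. Size Adjusting** Convert $f$ into a set $S$ of $k$ nodes by Lemma 1 below. ■

As in [10], we disregard numerical precision. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. From now on, $\sigma$ is below a sufficiently small absolute constant.

**Theorem 1** *There is an absolute constant $\sigma_0>0$ with the following property. If $\sigma=k/n\le\sigma_0$, then for each of DSP, MC, MNC and MVC an optimal solution of (SDP-GP) can be rounded, in expected polynomial time, to a set $S$ of $k$ nodes with*

$$\mathrm E[w(S)]\ge\bigl(1-O(k^{-1/3})\bigr)R(\sigma)\,w^{SDP}.$$

*For MC and MVC the factor $1-O(k^{-1/3})$ can be omitted. Consequently, the integrality ratio at every rational $\sigma\in(0,\sigma_0]$ is exactly $R(\sigma)$.*

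Step 2 is carried out in Sections 4–7. The theorem then follows from Proposition 1 and the next lemma. For MNC, note that a uniformly random $k$-set gives $w^{SDP}\ge(1-2\sigma)w^{tot}$.

**Lemma 1** *Given $f$ as in Step 2, one can sample a $k$-set whose expected value is at least*

- *$w(f)$ for MC and MVC;*
- *$(1-O(k^{-1/3}))\,w(f)$ for DSP;*
- *$w(f)-2k^{-1/2}w^{tot}$ for MNC.*

**Proof.** For MC and MVC we use the pipage rounding of [1]. The function $w(f)$ is convex along any line that trades one coordinate against another. Given two fractional coordinates, we can therefore make one of them integral without changing their sum or decreasing $w(f)$. Repeat this until $f$ is integral.

For DSP, select the nodes independently with probabilities $(1-k^{-1/3})f_i$. Pad the set if it has at most $k$ nodes, and output any $k$-set otherwise. Given that $i$ and $j$ are selected, the number of other selected nodes has mean at most $k-k^{2/3}$ and variance at most $k$. By Chebyshev's inequality, it exceeds $k-2$ with probability $O(k^{-1/3})$.

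For MNC, select a set $S'$ independently with probabilities $f_i$. Then add or remove uniformly random nodes to reach size $k$. A given node changes sides with probability at most $\mathrm E\bigl||S'|-k\bigr|/k\le k^{-1/2}$. ■

**Corollary 1** *Let $\sigma\in(0,\sigma_0]$ be rational. If the quadratic size constraint is dropped from (1), the integrality ratio at $\sigma$ becomes $\sigma$ for DSP and $1-2\sigma+2\sigma^2$ for MNC. For MC and MVC it does not change.*

**Proof.** For DSP and MNC, the upper bounds come from the complete graph, with $p_i=\sigma$ and all $u_i$ equal. For the DSP lower bound take $f_i=\sqrt{\sigma p_i}$, which has $\langle f\rangle\le\sigma$ and $f_if_j\ge\sigma q_{ij}$. For MNC take $f_i=\sigma$. For MC and MVC, the proofs in Sections 5 and 7 never use $\langle u\rangle=0$. ■

Sections 4 and 6 use random signs in an eigenbasis, a device found in Nemirovski, Roos and Terlaky [13].

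**Lemma 2** *Let $\xi_1,\dots,\xi_n$ be vectors with $\langle\xi\rangle=0$. Let $g$ have independent uniform $\pm1$ coordinates in an orthonormal eigenbasis of $\langle\xi\xi^T\rangle$, and put $x_i=g\cdot\xi_i$. Then every outcome has $\langle x\rangle=0$ and $\langle x^2\rangle=\langle|\xi|^2\rangle$. Moreover, $\mathrm E[x_ix_j]=\xi_i\cdot\xi_j$ and $\mathrm E[x_i^4]\le3|\xi_i|^4$.*

**Proof.** The matrix $\langle\xi\xi^T\rangle$ is diagonal in this basis, so $\langle x^2\rangle=g^T\langle\xi\xi^T\rangle g$ equals its trace. The other statements follow by expansion. ■

# 4 Integrality Ratio for DSP

We construct $f$ with $\mathrm E[f_if_j]\ge2\sigma q_{ij}$ for all $i\ne j$. The plan is to project the solution to a plane, fold it into the nonnegative quadrant, and use a multiple of one coordinate as $f$.

Apply Lemma 2 with $\xi_i=u_i$, and put $r_i=(p_i^2+x_i^2)^{1/2}$. Then

$$\langle r^2\rangle=\sigma\ \text{ for every outcome},\qquad \mathrm E[r_i^2]=p_i,\qquad \mathrm E[r_i^4]\le3p_i^2 .$$

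In the example of Proposition 1, every $r_i$ equals $\sqrt\sigma$. We measure the departure from this by

$$\Delta_i=\mathrm E(r_i-\sqrt\sigma)^2,\qquad \delta=\langle(r-\sqrt\sigma)^2\rangle,\qquad \Delta=\mathrm E[\delta].$$

Since $\delta=2\sigma-2\sqrt\sigma\langle r\rangle$, $\langle r\rangle\le\sqrt\sigma$ and $\mathrm E[r_i]\le\sqrt{p_i}$, we have

$$\delta,\Delta\le2\sigma,\qquad \langle r\rangle^2\le\sigma-\delta/2,\qquad \langle(\sqrt p-\sqrt\sigma)^2\rangle\le\Delta. \tag{3}$$

Define the nonnegative plane vectors

$$h_i=(h_i^+,h_i^-)=\begin{cases}(r_i,0)&\text{if }x_i>p_i,\\ (p_i+x_i,\;p_i-x_i)/\sqrt2&\text{if }|x_i|\le p_i,\\ (0,r_i)&\text{if }x_i<-p_i.\end{cases}$$

Up to a fixed isometry, this map clips the polar angle of $(p_i,x_i)$ from $[-\pi/2,\pi/2]$ to $[-\pi/4,\pi/4]$. It preserves lengths and does not increase angles. Hence

$$\mathrm E[h_i\cdot h_j]\ge \mathrm E[p_ip_j+x_ix_j]=q_{ij}.$$

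To keep $f\le1$ we must truncate long vectors, and we compensate by a small shift. Put

$$T=\frac1{5\sqrt\sigma},\qquad b_i=\mathrm E(r_i^2-\sigma)^2,\qquad H_i=\bar h_i+(b_i,b_i),$$

where $\bar h_i$ is $h_i$ shortened to length $\min(r_i,T)$.

**Lemma 3** *We have $b_i\le4$, $b_i\le324\Delta_i$ and $\mathrm E[H_i\cdot H_j]\ge q_{ij}$.*

**Proof.** First, $b_i\le \mathrm E[r_i^4]+\sigma^2\le4$.

The variable $Q=r_i^2-\sigma$ is a polynomial of degree at most two in independent uniform signs. Bonami's inequality [14, Chapter 9] states that such a polynomial satisfies $\|Q\|_4\le3\|Q\|_2$. Together with Hölder's inequality $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, this gives $\|Q\|_2\le9\|Q\|_1$. By Cauchy–Schwarz,

$$\|Q\|_1\le\sqrt{\Delta_i}\,\|r_i+\sqrt\sigma\|_2\le2\sqrt{\Delta_i}.$$

Thus $b_i\le324\Delta_i$.

If $r_i\ge T$, then $r_i\le r_i^4/T^3\le4Q^2/T^3$. For small $\sigma$ it follows that

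$$\|(r_i-T)_+\|_2\le4T^{-3}\|Q\|_4^2\le36T^{-3}b_i\le b_i/17 .$$

We also have

$$h_i\cdot h_j-\bar h_i\cdot\bar h_j\le(r_i-T)_+\,r_j+r_i\,(r_j-T)_+ .$$

So truncation costs at most $(b_i\sqrt{p_j}+b_j\sqrt{p_i})/17$ in expectation.

The shift gains at least $b_i|\bar h_j|+b_j|\bar h_i|$. The Paley–Zygmund inequality gives $\Pr(r_j^2\ge p_j/2)\ge1/12$, so $\mathrm E|\bar h_j|\ge\sqrt{p_j}/17$. The expected gain therefore covers the cost. ■

Let

$$A^\pm=\langle h^\pm\rangle+\langle b\rangle,\qquad N^\pm=\max\{A^\pm,\sqrt\sigma/4\},\qquad Z=(N^+)^2+(N^-)^2 .$$

**Lemma 4** *Every outcome has $Z\le\sigma$, and $\mathrm E[Z]\le\sigma/2$.*

**Proof.** We bound the sum and the difference of $A^+$ and $A^-$.

We have $h_i^++h_i^-=r_i$ if $|x_i|>p_i$, and $h_i^++h_i^-\le r_i+p_i$ otherwise. In the second case $r_i\le\sqrt2p_i$, and

$$p_i\le4(\sqrt{p_i}-\sqrt\sigma)^2+16(r_i-\sqrt\sigma)^2 .$$

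Indeed, the first term suffices when $p_i\ge4\sigma$. When $p_i<4\sigma$ we have $r_i\le\sqrt\sigma/2$, and the second term suffices.

By (3) and Lemma 3, $A^++A^-\le\langle r\rangle+O(\delta+\Delta)$. Therefore

$$(A^++A^-)^2\le\sigma-\delta/2+O(\sqrt\sigma)(\delta+\Delta). \tag{4}$$

Next we claim that

$$\Bigl|h_i^+-h_i^--\frac{x_i}{\sqrt{1-\sigma}}\Bigr|\le4\,|p_i-\sqrt\sigma\,r_i| .$$

If $|x_i|\le p_i$, the left side is at most $p_i$, while $p_i-\sqrt\sigma r_i\ge p_i/2$. If $|x_i|>p_i$, the left side equals

$$\Bigl|r_i-\frac{|x_i|}{\sqrt{1-\sigma}}\Bigr|\le\frac{|p_i^2-\sigma r_i^2|}{(1-\sigma)r_i}\le4\,|p_i-\sqrt\sigma\,r_i| .$$

Now use $\langle x\rangle=0$, Cauchy–Schwarz and (3):

$$|A^+-A^-|\le4\langle|p-\sigma|\rangle+4\sqrt\sigma\,\langle|r-\sqrt\sigma|\rangle\le8\sqrt{\sigma\Delta}+4\sqrt{\sigma\delta}. \tag{5}$$

If both $A^\pm\ge\sqrt\sigma/4$, then (4) and (5) give

$$Z\le\sigma/2-\delta/8+O(\sqrt\sigma)(\delta+\Delta). \tag{6}$$

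Otherwise both $N^\pm\le\sqrt\sigma/3$, because the bound in (5) is $O(\sigma)$. Then $Z\le2\sigma/9\le\sigma/2-\delta/8$, so (6) holds again.

For small $\sigma$, (6) implies $Z\le\sigma$ and

$$\mathrm E[Z]\le\sigma/2-\Delta/8+O(\sqrt\sigma)\Delta\le\sigma/2. \qquad ■$$

**2. Fractional Rounding for DSP** Draw $g$ and a uniform sign $\pm$. Accept them with probability $(N^\pm)^2/\sigma\in[1/16,1]$, and repeat otherwise. Output $f=\sigma H^\pm/N^\pm$. ■

Since $H_i^\pm\le T+4\le1/(4\sqrt\sigma)$, we have $f_i\le1$. Since $\langle H^\pm\rangle\le N^\pm$, we have $\langle f\rangle\le\sigma$. Finally, $H_i\cdot H_j\ge0$, so Lemmas 3 and 4 give

$$\mathrm E[f_if_j]=\frac{\sigma^2\,\mathrm E[H_i\cdot H_j]}{\mathrm E[Z]}\ge2\sigma q_{ij}.$$

This proves (2) for DSP.

# 5 Integrality Ratio for MC

The first part of the argument also applies to MVC. Let $\beta=2$ for MC and $\beta=1$ for MVC, and put $\varphi(a,b)=a+b-\beta ab$. In both cases

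$$R=\frac{2}{2+\beta(1-2\sigma)}.$$

We start from the vector

$$m_i=(1-\tau)p_i+\tau\sigma,\qquad\text{where }\tau=\beta R\sigma\le2\sigma .$$

It satisfies $\langle m\rangle=\sigma$. For a pair $i\ne j$, define

$$D=(p_i+p_j-2\sigma)^2+|u_i+u_j|^2,\qquad \Lambda=(p_i-p_j)^2+|u_i+u_j|^2 .$$

Expanding $D=|y_i+y_j-2\sigma v_0|^2$ gives the identity

$$R\,(p_i+p_j-\beta q_{ij})=m_i+m_j-\beta RD/2 .$$

The *surplus* of a random vector $f$ on this pair is

$$\Gamma(f)=\mathrm E[\varphi(f_i,f_j)]-R\,(p_i+p_j-\beta q_{ij}).$$

To prove (2), it suffices to make every surplus nonnegative. We have $\beta R/2\ge1/3$, $|m_i-p_i|\le2\sigma$ and $D\ge\Lambda+4p_ip_j-8\sigma$. Hence

$$\Gamma(m)=\beta RD/2-\beta m_im_j\ \ge\ \Lambda/3+\beta(2R-1)p_ip_j-O(\sigma). \tag{7}$$

Let $\hat u_i$ be the direction of $u_i$, chosen arbitrarily if $u_i=0$. Let $\omega$ be the probability that a random hyperplane through the origin fails to separate $\hat u_i$ and $\hat u_j$. By [7], $\pi\omega$ is the angle between $\hat u_i$ and $-\hat u_j$, so $\omega\le|\hat u_i+\hat u_j|/2$. Since $|u_i+u_j|^2=(s_i-s_j)^2+s_is_j|\hat u_i+\hat u_j|^2$, we get

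$$s_is_j\,\omega^2\le\Lambda/4. \tag{8}$$

The next lemma removes the term $\beta m_im_j$ from (7) for nodes with small $m_i$. It uses several hyperplanes, as in the coloring algorithm of Karger, Motwani and Sudan [12], so that errors have probability of order $\omega^2$.

For a parameter $\gamma>0$, define $\ell_i$ by

$$\sqrt{\ell_i}=\min\{\sqrt{m_i},\ (2\sqrt\gamma-\sqrt{m_i})_+\}.$$

Thus $\ell_i\le\min(m_i,\gamma)$. Also $\ell_i=m_i$ if $m_i\le\gamma$, and $\ell_i=0$ if $m_i\ge4\gamma$. Put $\chi=1$ if $\min(p_i,p_j)<\sigma/2$, and $\chi=0$ otherwise.

**Lemma 5** *Let $\sigma<\gamma\le10^{-4}$. One can sample $f^\gamma\in[0,1]^n$ with $\langle f^\gamma\rangle=\sigma$ and $|f_i^\gamma-m_i|\le1024\,\ell_i$, such that every pair satisfies*

$$\Gamma(f^\gamma)\ge\Gamma(m)+\beta\ell_i\ell_j-O(\gamma)(\Lambda+\sigma^2\chi). \tag{9}$$

**Proof.** Four independent random hyperplanes give each $\hat u_i$ a label $c_i\in\{\pm1\}^4$. Call two labels *close* if they differ in at most two places. Then $c_i$ and $c_j$ are close with probability at most $6\omega^2$.

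Some node has $0<m_i\le\sigma$, so $\sum_i\ell_i>0$. Let $a(c)$ be the fraction of this sum carried by the nodes with label $c$. Call $c$ *big* if $a(c)\ge1/64$, and *small* otherwise. The small labels carry a total fraction $a_0<1/4$.

Write $\ell_-=\min(\ell_i,\ell_j)$ and $J=(\sqrt{\ell_i}-\sqrt{\ell_j})^2$. Then

$$\max(\ell_i,\ell_j)\le2\ell_-+2J,\qquad \beta\ell_i\ell_j\le2\gamma\ell_- .$$

Given the labels, we construct $f=f^\gamma$ so that every pair with $m_i,m_j\le1/10$ satisfies

$$\mathrm E[\varphi(f_i,f_j)\mid\text{labels}]\ge\varphi(m_i,m_j)+\beta\ell_i\ell_j-O(\gamma)\bigl(\ell_-\mathbf 1[c_i,c_j\text{ close}]+J\bigr). \tag{10}$$

**Case 1.** *Every label is close to a big label.* Assign to each label $c$ a close big label $B(c)$, with $B(c)=c$ when $c$ is big. Define a function $G_c$ on labels by:

- $G_c(B(c))=1/|B^{-1}(B(c))|$;
- $G_c(c)=1$ if $c$ is small;
- $G_c=0$ elsewhere.

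The functions $G_c$ sum to the constant 1. The numbers $A_c=\sum_{c'}a(c')G_c(c')$ therefore sum to 1, and each is at least $1/1024$.

Choose $c$ with probability $A_c$, and set

$$F_i=G_c(c_i)/A_c,\qquad f_i=m_i+\ell_i(F_i-1).$$

Then $\sum_if_i=k$, $\mathrm E[F_i]=1$ and $0\le F_i\le1024$. Also $F_iF_j=0$ unless $c_i$ and $c_j$ are close. The expected change in $\varphi$ is $\beta\ell_i\ell_j(1-\mathrm E[F_iF_j])$, which gives (10).

**Case 2.** *Some label $c$ is close to no big label.* Every big label then differs from $-c$ in at most one place. So any two big labels are close.

Let $t=20\gamma$, and set $f_i=m_i+\epsilon_i$, where

$$\epsilon_i=\begin{cases}t\ell_i&\text{if $c_i$ is small},\\ -t\ell_i\,a_0/(1-a_0)&\text{if $c_i$ is big}.\end{cases}$$

Then $\sum_i\epsilon_i=0$, and $a_0/(1-a_0)\le1/3$. The change in $\varphi$ is

$$\epsilon_i(1-\beta m_j)+\epsilon_j(1-\beta m_i)-\beta\epsilon_i\epsilon_j,$$

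where both factors in parentheses lie in $[4/5,1]$.

- If both labels are small, the change is at least $t\ell_-\ge2\gamma\ell_-$.
- If exactly one is small, it is at least $\frac45t\ell_--\frac13t(2\ell_-+2J)\ge2\gamma\ell_--tJ$.
- If both are big, they are close, and the change is at least $-O(\gamma)(\ell_-+J)$.

Thus (10) holds again.

In both cases $m_i-\ell_i\le f_i\le m_i+1024\ell_i$, so $f\in[0,1]^n$.

We now deduce (9) when $m_i,m_j\le1/10$. The maps $\sqrt{p_i}\mapsto\sqrt{m_i}\mapsto\sqrt{\ell_i}$ are 1-Lipschitz. Also, $\Lambda$ is the squared distance between $p_iv_0+u_i$ and $p_jv_0-u_j$, which have lengths $\sqrt{p_i}$ and $\sqrt{p_j}$. Hence $J\le\Lambda$. Next,

$$\ell_-\le\min(p_i,p_j)+2\sigma^2\le2\min(p_i,p_j)+2\sigma^2\chi\le4s_is_j+2\sigma^2\chi .$$

By (8), $\ell_-\Pr(c_i,c_j\text{ close})\le6\Lambda+2\sigma^2\chi$. Averaging (10) over the labels gives (9).

Finally, suppose $m_j>1/10$, so that $\ell_j=0$. If $\ell_i=0$ too, neither coordinate moves. Otherwise $m_i<4\gamma$, so $\Lambda\ge(m_i-m_j)^2\ge1/200$, while $\varphi$ changes by $O(\gamma)$. Either way (9) holds. ■

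**Corollary 2** *For every sufficiently small $\gamma$ and all $\sigma<\gamma$:*

*(a) if $m_i,m_j\le\gamma$, then $\Gamma(f^\gamma)\ge0$;*

*(b) every pair has $\Gamma(f^\gamma)\ge\ell_i\ell_j+\Lambda/4+\beta(2R-1)p_ip_j-O(\sigma)$.*

**Proof.** Part (b) follows from (7) and (9). For (a), note that

$$|p_i-p_j|(1-p_i-p_j)=|s_i^2-s_j^2|\le|s_i-s_j|\le|u_i+u_j| .$$

Hence $|p_i-p_j|\le2\sqrt D$ and $\Lambda\le5D$. If $\chi=1$, then also

$$\sigma\le|p_i+p_j-2\sigma|+|p_i-p_j|\le3\sqrt D .$$

Since $\ell_i\ell_j=m_im_j$, the equality in (7) and the bound (9) give $\Gamma(f^\gamma)\ge D/3-O(\gamma)D\ge0$. ■

Fix an absolute constant $\gamma$ such that Corollary 2 applies to both $\gamma$ and $\gamma/4$. Below, $\ell_i$ refers to the parameter $\gamma$.

Now let $\beta=2$. Pairs with large $m_i,m_j$ and small $\Lambda$ may still have a deficit of order $\sigma$. We remove it by occasionally using a second vector $\tilde f$, built as follows.

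- Start from $f^{\gamma/4}$, which agrees with $m$ on $U=\{i:m_i\ge\gamma\}$.
- Split $U$ by a new random hyperplane. On the side with fewer nodes, breaking a tie arbitrarily, raise by $\gamma$ each coordinate with $m_i\le3/4$. Lower all other coordinates in $U$ by $\gamma$.
- The sum has now fallen by an amount between $0$ and $\gamma|U|\le k$. Restore it by replacing every coordinate $f_i$ with $f_i+\theta(1-f_i)$, for the appropriate $\theta\in[0,2\sigma]$.

**Lemma 6** *There is an absolute constant $\lambda\in(0,\gamma^2/64]$ such that $\Gamma(\tilde f)\ge\gamma^2-O(\sigma)$ whenever $m_i,m_j\ge\gamma$ and $\Lambda\le\lambda$.*

**Proof.** We have $|m_i-m_j|\le\sqrt\lambda$. Consider the second step of the construction.

If the two coordinates move in opposite directions, $\varphi$ gains at least $2\gamma^2-2\gamma\sqrt\lambda$. If both are lowered and $\max(m_i,m_j)>3/4$, it gains

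$$2\gamma(m_i+m_j-1)-2\gamma^2\ge2\gamma^2 .$$

One of these two events occurs unless $\min(m_i,m_j)\le3/4$ and the hyperplane fails to separate the pair.

When $\min(m_i,m_j)\le3/4$, both $p_i$ and $p_j$ lie in $[\gamma,4/5]$. Then $s_is_j\ge\gamma/5$, and (8) gives $\omega^2\le5\lambda/(4\gamma)$. So for $\lambda$ small enough in terms of $\gamma$, the expected gain is at least $\gamma^2$.

The last step changes $\varphi$ by $O(\sigma)$, and $\Gamma(m)\ge-O(\sigma)$ by (7). ■

**2. Fractional Rounding for MC** Output $\tilde f$ with probability $\lambda/8$, and $f^\gamma$ otherwise. ■

We check that every pair has nonnegative surplus.

**Case 1.** $m_i,m_j\le\gamma/4$. Both $f^\gamma$ and $f^{\gamma/4}$ have nonnegative surplus by Corollary 2(a). Passing from $f^{\gamma/4}$ to $\tilde f$ only raises these two coordinates, and keeps them below $1/2$. The function $\varphi$ is nondecreasing on $[0,1/2]^2$, so $\Gamma(\tilde f)\ge0$ too.

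**Case 2.** $m_i,m_j\ge\gamma$ and $\Lambda\le\lambda$. By Corollary 2(b) and Lemma 6, the surplus is at least $\lambda\gamma^2/8-O(\sigma)>0$.

**Case 3.** Any other pair. Either $\Lambda>\lambda$, or else $|m_i-m_j|\le\gamma/8$ and both values lie in $[\gamma/8,2\gamma]$. In the latter event $\ell_i\ell_j\ge\gamma^2/64\ge\lambda$. Either way, Corollary 2(b) gives $\Gamma(f^\gamma)\ge\lambda/4-O(\sigma)$. Since $\Gamma(\tilde f)\ge-1$, the surplus is at least

$$(1-\lambda/8)\lambda/4-\lambda/8-O(\sigma)>0.$$

This proves (2) for MC.

# 6 Integrality Ratio for MNC

Here we search among vectors built from the level sets of one projection. The analysis integrates over thresholds, as in the proof of the discrete Cheeger inequality [2]. A single threshold would incur the usual square-root loss. We use two thresholds, and the nodes between them pay for that loss.

Let $\mathrm E_w$ denote expectation over an edge $(i,j)$ chosen with probability proportional to its weight and oriented at random. For a vector $h$, put

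$$d(h)=\mathrm E_w[h_i],\qquad W(h)=\mathrm E_w[h_ih_j].$$

Identify sets with their indicator vectors. Write $\mu(U)=|U|/n$ and

$$\partial U=d(U)-W(U)=\Pr\nolimits_w(i\in U,\ j\notin U).$$

Let

$$c=\mathrm E_w|y_i-y_j|^2,\qquad \lambda=\frac{Rc}{2\sigma},\qquad z=1-2\sigma+\lambda,\qquad L=\ln(1/\sigma).$$

We have $w^{SDP}=(1-c)w^{tot}$ and $w(f)=(1-2d(f)+2W(f))w^{tot}$. So $w(f)\ge Rw^{SDP}$ is equivalent to

$$d(f)-W(f)\le\sigma z. \tag{11}$$

**Lemma 7** *In expected polynomial time one can find $x\in\mathbb R^n$ and $t>0$ such that, with $a=\mu\{x\ge t\}$,*

$$\mathcal E:=\mathrm E_w(x_i-x_j)^2\le8\sigma\lambda,\qquad \mu\{x\le0\}\ge\tfrac12,\qquad \mu\{x\ge t/2\}\le4a,$$

$$at^2=\Omega(\sigma/L),\qquad t^2=O(L).$$

**Proof.** Apply Lemma 2 to $\xi_i=y_i-\sigma v_0$. These vectors have mean zero, $|\xi_i|\le1$ and $\langle|\xi|^2\rangle=\sigma-\sigma^2$. By Markov's inequality, with probability at least $1/3$ we have both $\mathcal E\le3c$ and $\langle x^4\rangle\le9\sigma$. Sample until this happens. Since $R\ge3/4$, we have $3c\le8\sigma\lambda$.

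Subtract a median from $x$. Its absolute value is at most $\sqrt{2\sigma}$. Because $x$ had mean zero, the new vector has $\langle x^2\rangle\ge\sigma/2$. It also has $\langle x^4\rangle=O(\sigma)$.

Choose the overall sign of $x$ and the number $t>0$ to maximize $K=t^2\mu\{x\ge t\}$. Maximality gives $\mu\{x\ge t/2\}\le4a$, and $\mu\{|x|\ge s\}\le2K/s^2$ for all $s>0$. For $B\ge1$,

$$\frac\sigma2\le\langle x^2\rangle\le\int_0^B2s\,\mu\{|x|\ge s\}\,ds+\frac{\langle x^4\rangle}{B^2}\le\frac\sigma4+4K\ln\frac{2B}{\sqrt\sigma}+\frac{O(\sigma)}{B^2}.$$

Taking $B$ to be a large absolute constant gives $K=\Omega(\sigma/L)$. Finally, $Kt^2\le\langle x^4\rangle=O(\sigma)$, so $t^2=O(L)$. ■

Call a nonzero vector $h\ge0$ *admissible* if $\sigma\max_i h_i\le\langle h\rangle$. Then $\sigma h/\langle h\rangle$ lies in $[0,1]^n$ and has mean $\sigma$. Write $U_\theta=\{x\ge\theta\}$.

**2. Fractional Rounding for MNC** Output the best of the following $O(n^2)$ vectors:

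- $\sigma h/\langle h\rangle$, for each admissible $h$ of the form $\mathbf 1_{U_\theta}+\mathbf 1_{U_{\theta'}}$ with $\theta=\theta'$ (that is, a multiple of $\mathbf 1_{U_\theta}$), $\mathbf 1_{V\setminus U_\theta}$, or $2\cdot\mathbf 1_{U_\theta}-\mathbf 1_{U_{\theta'}}$ with $\theta<\theta'$;
- for each $U_\theta$ with $\mu(U_\theta)<\sigma$, the vector of mean $\sigma$ that equals 1 on $U_\theta$ and is constant elsewhere. ■

**Proposition 2** *One of these vectors satisfies (11).*

**Proof.** Suppose that none does. Define the linear function $e(h)=d(h)-z\langle h\rangle$. For each admissible $h$ in the list, the failure of (11) says that

$$e(h)>\sigma W(h)/\langle h\rangle\ge0. \tag{12}$$

In particular $e(V)=2\sigma-\lambda>\sigma$. Hence $\lambda<\sigma$ and $1-2\sigma\le z\le1$.

If $U$ is a level set or its complement, and $\mu(U)\ge\sigma$, then (12) reads

$$G(U):=e(U)-\frac{\sigma W(U)}{\mu(U)}=\Bigl(1-\frac\sigma{\mu(U)}\Bigr)e(U)-\sigma z+\frac{\sigma\,\partial U}{\mu(U)}>0. \tag{13}$$

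For $\theta>0$, the complement of $U_\theta$ has measure at least $1/2$. Applying (12) to it gives

$$e(U_\theta)<2\sigma. \tag{14}$$

**Case 1.** $a<8\sigma$. Let $U=U_\theta$ with $t/2\le\theta\le t$, and put $\alpha=\mu(U)\in[a,32\sigma]$. By (14), $d(U)\le34\sigma$. We claim that $\partial U\ge a/16$.

If $\alpha\ge\sigma$, then (12) gives

$$e(V\setminus U)>\sigma W(V\setminus U)\ge\sigma(1-68\sigma).$$

Thus $e(U)<\sigma+68\sigma^2$. Substituting in (13) gives

$$\partial U>\sigma-70\sigma\alpha\ge\sigma/2\ge a/16 .$$

If $\alpha<\sigma$, use the vector that is 1 on $U$ and $(\sigma-\alpha)/(1-\alpha)\le\sigma-\alpha/2$ elsewhere. It fails (11), so $\partial U+\sigma-\alpha/2>\sigma z$. Hence $\partial U>a/2-2\sigma^2$. This is at least $a/16$, since $a=\Omega(\sigma/L^2)$ by Lemma 7.

Integrating the claim over $\theta$ and using Cauchy–Schwarz, we obtain

$$\frac{at}{32}\le\mathrm E_w\bigl[|x_i-x_j|\,\mathbf 1[x_i\ge t/2]\bigr]\le\sqrt{34\sigma\mathcal E}=O(\sigma^{3/2}).$$

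So $at^2=O(\sigma^{3/2}\sqrt L)$. For small $\sigma$ this contradicts Lemma 7.

**Case 2.** $a\ge8\sigma$. For $0<s<t/4$, partition $V$ into

$$P=\{x\ge3t/4+s\},\qquad Q=\{x<3t/4-s\},\qquad M=V\setminus(P\cup Q).$$

Put $\alpha=\mu(P)\ge a$, $A=\alpha+2\mu(M)\in[a,8a]$, and $r=W(P)/\alpha$. By (14), $r\le z+2\sigma/\alpha\le3z/2$.

The vector $h=\mathbf 1_P+2\cdot\mathbf 1_M$ is admissible and belongs to our list. It satisfies $W(h)\ge W(P)+4W(M)$. So (12) gives

$$e(P)+2e(M)>\sigma r+\frac{2\sigma}A\bigl(2W(M)-r\mu(M)\bigr).$$

Substitute $\mu(M)=(d(M)-e(M))/z$ and $W(M)=d(M)-\partial M$. With $\nu=2-2\sigma r/(zA)\in[1,2]$, we get

$$G(P)+\nu\,e(M)>\frac\sigma A\bigl(d(M)-4\,\partial M\bigr).$$

Multiply this by $\eta=(1-\sigma/\alpha)/\nu\in[1/4,1]$, and add $(1-\eta)G(P)\ge0$. Now expand $G(P)$ by (13). Both $e(P)$ and $e(M)$ have coefficient $1-\sigma/\alpha\in[7/8,1]$. Dividing by it gives

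$$e(P)+e(M)>\frac{\sigma z}{1-\sigma/\alpha}+\frac\sigma a\Bigl(\frac{d(M)}{32}-O(\partial P+\partial M)\Bigr).$$

Since $\mu(Q)\ge1/2$, (13) also gives

$$e(Q)>\frac{\sigma z}{1-\sigma/\mu(Q)}-O(\sigma)\,\partial Q .$$

The function $b\mapsto1/(1-\sigma/b)$ is convex and decreasing for $b>\sigma$, and $\alpha+\mu(Q)\le1$. So the first terms on the two right sides sum to at least $2\sigma z/(1-2\sigma)\ge2\sigma$. The left sides sum to $e(V)=2\sigma-\lambda$. Using $\partial M\le\partial P+\partial Q$, we conclude that for an absolute constant $C$,

$$\frac{a\lambda}\sigma+d(M)<C\,(\partial P+\partial Q). \tag{15}$$

Let $\psi(\theta)=(t/4-|\theta-3t/4|)_+$, which is 1-Lipschitz. Multiply (15) by $t/4-s$ and integrate over $0<s<t/4$:

$$\begin{aligned}\frac{a\lambda t^2}{32\sigma}+\frac12\mathrm E_w[\psi(x_i)^2]&<C\int\psi(\theta)\,\partial U_\theta\,d\theta\\&\le C\,\mathrm E_w\bigl[|x_i-x_j|\,(\psi(x_i)+|x_i-x_j|)\bigr]\\&\le\frac12\mathrm E_w[\psi(x_i)^2]+\Bigl(\frac{C^2}2+C\Bigr)\mathcal E .\end{aligned}$$

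Since $\mathcal E\le8\sigma\lambda$, this strict inequality forces $\lambda>0$ and $at^2=O(\sigma^2)$. For small $\sigma$ this again contradicts Lemma 7. ■

This proves (2) for MNC.

# 7 Integrality Ratio for MVC

We use the notation of Section 5, with $\beta=1$ and the same constant $\gamma$.

**2. Fractional Rounding for MVC** Output $f^\gamma$. ■

If $m_i,m_j\le\gamma$, the surplus is nonnegative by Corollary 2(a).

Otherwise $\max(p_i,p_j)>\gamma$, because each $m_i$ lies between $p_i$ and $\sigma<\gamma$. For MVC we have $2R-1\ge1/3$. Corollary 2(b) therefore gives

$$\Gamma(f^\gamma)\ge\frac{(p_i-p_j)^2}4+\frac{p_ip_j}3-O(\sigma)\ge\frac{p_i^2+p_j^2}6-O(\sigma)\ge\frac{\gamma^2}6-O(\sigma)>0 .$$

This proves (2) for MVC and completes the proof of Theorem 1. ■

# 8 Final Remarks

Exchanging $S$ with its complement extends the results for MC and MNC to $k/n\ge1-\sigma_0$, with $\sigma$ replaced by $1-k/n$.

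For MVC, Proposition 1 shows that the integrality ratio is below the linear programming guarantee $3/4$ whenever $\sigma<1/6$. This remains true with the triangle inequalities added in [10]. For $\sigma<1/2$, the example is cut off by a different family of triangle inequalities, namely $q_{ij}\ge0$. Our upper bounds do not apply to relaxations containing that family.

Some restriction on $\sigma$ in Theorem 1 is necessary. For DSP, take two disjoint stars with $n/2$ nodes each. Give the centers $p_i=(1+\sqrt\sigma)/2$, and give the leaves the common value that makes $\langle p\rangle=\sigma$. Let the $u_i$ point in one direction on the first star and in the opposite direction on the second. Each edge then has relaxed value $(\sigma+\sqrt\sigma)/2+o(1)$, while $w^*<k$. The integrality ratio is therefore at most $2\sqrt\sigma/(1+\sqrt\sigma)$, which is less than $2\sigma$ when $\sigma>(3-\sqrt5)/2\approx0.382$. We leave open the largest range on which each of the four formulas holds.
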